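\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\rend}{\hfill$\maltese$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\hat{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
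\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}
\numberwithin{equation}{section}

\title[Spurious minima of a model ReLU network]{Series, classification \& persistence for the spurious minima of a model ReLU network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of fitting a two-layer ReLU network to a teacher with $k$ orthonormal neurons and Gaussian inputs. Arjevani and Field represented three families of critical points by power series in $1/\sqrt{k}$. We obtain such series for every number $p\in[0,k]$ of reversed neurons, with convergence uniform in $p$, and show that they give at least $2^kk!$ local minima for large $k$. Without assuming symmetry, we prove that every critical point whose rows are close to those of a signed permutation matrix is symmetric, and that the series account for all critical points with loss below an absolute constant. When $p/k$ is close to $1/2$, two different minima have the same sign pattern.

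We also show that no fixed amount of over-parametrization removes all spurious minima: for every $m$, a student with $k+m$ neurons has exponentially many of them once $k$ is large.
\end{abstract}

\maketitle

\section{Introduction}

Gradient methods often train neural networks well even though the loss is not convex. A standard model for investigating this is a two-layer ReLU network whose labels come from a teacher with orthonormal weights. Safran \& Shamir~\cite{SS} gave a computer-assisted proof that the model has spurious local minima when the number $k$ of neurons lies between $6$ and $20$. Arjevani \& Field~\cite{AF1} then used symmetry to construct three infinite families of critical points, called types II, I and A, as convergent power series in $1/\sqrt{k}$.

That construction treats one family at a time and finds only critical points whose symmetry is prescribed in advance. In this work we remove both restrictions. More precisely,
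\begin{itemize}
\item[---] We construct series for any number of reversed neurons, with a radius of convergence independent of that number, and we compute the loss and the index.
\item[---] We classify all critical points of small loss. Their symmetry is part of the conclusion.
\item[---] We prove that spurious minima exist after any fixed number of neurons is added to the student, provided $k$ is large.
\end{itemize}

\subsection{Student-teacher model}
Let $M(n,k)$ be the space of real $n\times k$ matrices and let $e_1,\dots,e_k$ be the standard basis of $\R^k$. For $m\ge0$ and $W\in M(k+m,k)$ with rows $w_i$, the objective function is
\[
\F(W)=\frac12\,\E_{x\sim\mathcal N(0,I_k)}\Big(\sum_{i=1}^{k+m}[w_i\cdot x]_+-\sum_{j=1}^k[x_j]_+\Big)^2 .
\]
Its minimum value is zero, and a local minimum with positive value is \emph{spurious}. If $m=0$, then $\F$ is invariant under the group $\Gamma=S_k\times S_k$ of row and column permutations.

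Given $0\le p\le k$, put $t=p/k$ and let $s=(1,\dots,1,-1,\dots,-1)\in\R^k$ have $p$ negative entries. The diagonal matrix $V_p$ with rows $s_ie_i$ has isotropy group
\[
\Gamma_p=\Delta(S_{k-p}\times S_p)=\{(g,g)\mid g\in S_{k-p}\times S_p\}.
\]
A matrix fixed by $\Gamma_p$ is described by six numbers: two on the diagonal and four off it. (Some are absent if $p$ or $k-p$ is less than $2$.) Types II, I and A correspond to $p=1$, $k-1$ and $k$.

\subsection{Earlier work}
The three families of \cite{AF1} were shown to be minima in \cite{AF2}. The cases $p=2,3,k-2$ were added in \cite{AF3}, and finer spectral estimates appear in \cite{A}. A family of critical points with $p=k/2$ is mentioned in a remark in \cite{AF4}. That paper also gives uniqueness statements among regular families with isotropy $\Delta S_k$ or $\Delta S_{k-1}$. Huang, Loureiro \& Sarao Mannelli~\cite{HLS} organize the minima by the number of reversed neurons. They impose the block ansatz and compare solutions of the reduced equations with simulations. We know of no earlier proof of existence for all $p$, or of a classification that does not assume symmetry.

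For $m>0$, the experiments in \cite{SS,HLS} show spurious minima becoming rare at $m=1$ and all but disappearing at $m=2$. Under a norm condition, splitting a suitable neuron turns a spurious minimum into a saddle~\cite{SYS}. The type II family gives minima for $m=1$ and saddles for $m=2$~\cite{AF4}. Zimmermann \emph{et al.}~\cite{Z} construct minima that persist at every width, but for a particular teacher with three neurons in the plane. For the orthonormal teacher, we know of no earlier proof that spurious minima exist for arbitrary $m$.

\subsection{Outline of paper and main results}
Throughout, $\mu=\frac\pi2-1\approx0.5708$. For $t\in[0,1]$ define a quartic on $\R^2$ by
\begin{equation}\label{eq:Et}
E_t(a,b)=\tfrac12\big((a^2+b^2)^2-2a^2+1\big)+\mu\Big(4t+(a-1+2t)^2+\big(b-2\sqrt{t(1-t)}\big)^2\Big).
\end{equation}
By Lemma~\ref{lem:curve}, there is a constant $\tau\in(0,\frac1{10})$, numerically about $0.0066$, such that the non-degenerate critical points of $E_t$ form three branches:
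\begin{itemize}
\item[---] branch II, of minima, defined for $t\in[0,\frac12+\tau)$;
\item[---] branch I, of minima, defined for $t\in(\frac12-\tau,1]$;
\item[---] branch S, of saddles, defined for $t\in(\frac12-\tau,\frac12+\tau)$.
\end{itemize}

\begin{thm}[Uniform series]\label{thm:series}
Let $m=0$. Fix a branch and a compact interval $J$ on which it is defined. There are constants $C,k_0$ and real analytic maps $\mathbf c_n:\sqrt J\to\R^6$, $\Lambda_n:\sqrt J\to\R$, bounded by $C^{n+1}$, with the following property. If $k\ge k_0$ and $t=p/k\in J$, then the six numbers
\[
\sum_{n=0}^\infty\mathbf c_n(\sqrt t)\,k^{-n/2}
\]
define a non-degenerate critical point $\mathfrak c$ of $\F$ with isotropy $\Gamma_p$. The entries of $\mathfrak c-V_p$ are $O(1/k)$, and
\[
\F(\mathfrak c)=t\sum_{n=0}^\infty\Lambda_n(\sqrt t)\,k^{-n/2},
\]
where $4\pi t\Lambda_0(\sqrt t)$ is the value of $E_t$ on the branch. The point $\mathfrak c$ is a local minimum on branches I and II, and has index one on branch S.
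\end{thm}

Branch II over $[0,\frac12]$ and branch I over $[\frac12,1]$ cover every $p$ with a single $k_0$. Since $\Lambda_0\ge\mu/\pi$ by \eqref{eq:Et}, the minima with $p\ge1$ are spurious.

For $\delta>0$, define the box
\[
\cB_p=\{W\in M(k,k)\mid |w_i-s_ie_i|\le\delta\text{ for all }i\}.
\]
For small $\delta$, the $\Gamma$-translates of $\cB_0,\dots,\cB_k$ are $2^kk!$ disjoint sets, one about each signed permutation matrix.

\begin{thm}[Classification]\label{thm:class}
Let $m=0$. There are absolute constants $\delta,F_0>0$ such that the following hold for every $\varepsilon>0$, all $k\ge k_0(\varepsilon)$ and all $0\le p\le k$.
\begin{enumerate}
\item Every critical point in $\cB_p$ has isotropy $\Gamma_p$.
\item If $|t-\frac12|\ge\tau+\varepsilon$, then $\cB_p$ contains exactly one critical point, a local minimum. If $|t-\frac12|\le\tau-\varepsilon$, it contains exactly three: two local minima and a saddle of index one. They are the points of Theorem~\ref{thm:series}.
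\item Every critical point $W\in M(k,k)$ with $\F(W)\le F_0$ lies on the $\Gamma$-orbit of a branch II minimum. The least positive critical value of $\F$ is $(\frac12-\frac2{\pi^2})k^{-1}+O(k^{-3/2})$, and the only critical points with this value are those of type II.
\end{enumerate}
\end{thm}

\begin{thm}[Persistence]\label{thm:over}
For every $m\ge1$ there are $\delta_m,\varepsilon_m>0$ with the following property. Suppose $1/\varepsilon_m\le p\le\varepsilon_mk$, and extend $V_p$ to $M(k+m,k)$ by zero rows. Then, in the Frobenius norm,
\[
\varepsilon_m\frac pk\ \le\ \min_{\|W-V_p\|\le\delta_m}\F(W)\ <\ \min_{\|W-V_p\|=\delta_m}\F(W).
\]
Hence, for all large $k$, the function $\F$ on $M(k+m,k)$ has at least $\binom{k}{\lfloor\varepsilon_mk\rfloor}$ spurious minima, no two of which differ by a permutation of rows.
\end{thm}

Section~\ref{sec:prelim} compares $\F$ with a quartic function of a matrix, with errors that do not depend on the dimension. Section~\ref{sec:limit} reduces that quartic to $E_t$. The three theorems are proved in Sections~\ref{sec:series}, \ref{sec:class} and \ref{sec:over}. Section~\ref{sec:over} needs only Section~\ref{sec:prelim}.

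\section{Preliminaries}\label{sec:prelim}

\subsection{Notation \& conventions}
Vectors are columns, $\one=(1,\dots,1)$, and $X_i$ is row $i$ of the matrix $X$, regarded as a vector. The Euclidean, Frobenius, operator and Gaussian $L^2$ norms are written $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_2$. The diagonal part of $X$ is $\diag X$, and $X^\circ=X-\diag X$. Constants $C$, and those implied by $O(\cdot)$, never depend on $k$ or $p$.

Put $t_+=1-t$ and $t_-=t$. Let $f_\pm$ be the indicator vector of $\{i\mid s_i=\pm1\}$, normalized to length one. If one of these sets is empty, take for the missing vector any unit vector orthogonal to $\one$. Let $P$ be the orthogonal projection on the plane spanned by $f_+,f_-$, and let $Q=I-P$. The plane has orthonormal bases
\begin{align*}
v&=\one/\sqrt k=\sqrt{t_+}f_++\sqrt{t_-}f_-,& v'&=-\sqrt{t_-}f_++\sqrt{t_+}f_-,\\
\hs&=s/\sqrt k=\sqrt{t_+}f_+-\sqrt{t_-}f_-,& \hs'&=\sqrt{t_-}f_++\sqrt{t_+}f_-.
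\end{align*}
Set $\Pi=I-\hs\hs^T$.

\subsection{The objective function and its gradient}
Since $2[z]_+=z+|z|$, and odd functions are orthogonal to even ones,
\begin{equation}\label{eq:split}
8\F(W)=|\ell|^2+\|\phi_W\|_2^2,\qquad \ell=\sum_iw_i-\one,\qquad \phi_W(x)=\sum_i|w_i\cdot x|-\sum_j|x_j|.
\end{equation}
Let $\kappa(z)=\sqrt{1-z^2}+z\arcsin z-1=\frac{z^2}2+\frac{z^4}{24}+\cdots$. The coefficients are non-negative and $\kappa(1)=\mu$. If $|n|=1$ and $z=u\cdot n/|u|$, the formulas of \cite{CS,BG} read
\begin{equation}\label{eq:kernel}
\tfrac\pi2\E|u\cdot x||n\cdot x|=|u|(1+\kappa(z)),\qquad
\nabla_u\big[|u|(1+\kappa(z))\big]=\sqrt{1-z^2}\,\frac u{|u|}+\arcsin(z)\,n .
\end{equation}
The function $\F$ is $C^2$ wherever no row vanishes \cite[Lemma 1]{SYS}.

Until Section~\ref{sec:over} we take $m=0$. Write $W=V_pU$, $U=I+X$ and $\G(U)=2\pi\F(W)$, so that $\ell=U^Ts-\one$. Write $U_i=r_in_i$ with $r_i\ge0$ and $|n_i|=1$, and let $\theta_i$ be the angle between $n_i$ and $e_i$. Let $R$ be the diagonal matrix with entries $r_i$, let $N=[n_{ij}]$ have rows $n_i$, and put
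\[
G=NN^T,\qquad M=N^TRN-I,\qquad M_0=\tr M=\sum_i(r_i-1).
\]
By \eqref{eq:kernel}, with $\arcsin$ applied entrywise,
\begin{align}
4\pi\F&=\tfrac\pi2|\ell|^2+M_0^2+\sum_{i,j}\big(r_ir_j\kappa(G_{ij})-2r_i\kappa(n_{ij})\big)+k\mu,\label{eq:loss}\\
\nabla\G&=\tfrac\pi2s\ell^T+AN+\arcsin[G]\,U-\arcsin[N].\label{eq:grad}
\end{align}
Here $A$ is diagonal. With $\chi(z)=1-\sqrt{1-z^2}$, its entries are
\[
A_i=M_0-(r_i-1)-\sin\theta_i-B_i,\qquad B_i=\sum_{j\ne i}\big(r_j\chi(G_{ij})-\chi(n_{ij})\big).
\]
The component along $n_i$ of row $i$ of $\nabla\G$ is
\begin{equation}\label{eq:radial}
\tfrac\pi2s_i\,\ell\cdot n_i+M_0+\mu(r_i-1)+\big(\mu-\kappa(\cos\theta_i)\big)+\sum_{j\ne i}\big(r_j\kappa(G_{ij})-\kappa(n_{ij})\big).
\end{equation}

Let $B$ be the diagonal matrix with entries $B_i$. Put $H=(\arcsin[G]-G)^\circ$ and $K=(\arcsin[N]-N)^\circ$, and let $T$ have rows
\[
T_i=(\theta_i-\sin\theta_i+\cos\theta_i-1)e_i-\sin\theta_i\,(n_i-e_i)=O(\theta_i^2).
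\]
Separating the diagonal terms in \eqref{eq:grad} gives
\begin{equation}\label{eq:Psi}
\begin{split}
\nabla\G&=\tfrac\pi2s\ell^T+M_0N+\Psi(X),\\
\Psi(X)&=NM+\mu X-(R-I)N-BN+T+HU-K .
\end{split}
\end{equation}

\subsection{Comparison with a quartic}
Define
\[
E(U)=\tfrac12\|U^TU-I\|^2+\mu\|U-I\|^2,\qquad \Phi(U)=\tfrac12\nabla E=U(U^TU-I)+\mu X .
\]
Half the Hessian of $E$ is the quadratic form
\[
\cH_U(Y)=\tfrac12\|U^TY+Y^TU\|^2+\ip{U^TU-I}{Y^TY}+\mu\|Y\|^2 .
\]
On the set $\|X\|\le C_0$, the map $\Phi$ and the form $\cH_U$ are bounded and Lipschitz in $U$, uniformly in $k$.

\begin{lemma}\label{lem:compare}
Fix $C_0$ and let $0<\eta\le\frac1{10}$. Let $\mathcal K$ be the convex set of $X$ with $\|X\|\le C_0$ whose rows and columns all have norm at most $\eta$. For $X\in\mathcal K$, with constants depending only on $C_0$,
\begin{enumerate}
\item $\|\Psi(X)-\Phi(U)+2\diag X\|\le C\eta\|X\|$;
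\item $\frac\pi2\|\phi_W\|_2^2=M_0^2+E(U)-2\|\diag X\|^2+O(\eta\|X\|^2)$;
\item $\ip{D\Psi(X)Y}{Y}=\cH_U(Y^\circ)+\mu\|\diag Y\|^2+O(\eta\|Y\|^2)$ for all $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a matrix-valued map on $\mathcal K$ \emph{negligible} if it vanishes at $0$ and is $C\eta$-Lipschitz in the Frobenius norm. Write $\equiv$ for equality modulo such maps. A negligible map has norm $O(\eta)$, so it stays negligible after multiplication by $U$, $U^T$ or $R^{-1}$.

Let $D=R^{-1}-I$, and let a dot denote a directional derivative. Since $\dot r_i=n_i\cdot\dot X_i$, we have $R-I\equiv-D\equiv\diag X$. Also $\|D\|_\op\le C\eta$, and $\|\dot DX\|,\|X\dot D\|\le\eta\|\dot D\|$ because $\dot D$ is diagonal. So $D^2$, $DX$, $XD$ and their transposes are negligible. Therefore
\[
NM=(I+D)U(U^TU-I+U^TDU)\equiv U(U^TU-I)-\diag X
\]
and $(R-I)N=-DU\equiv\diag X$.

The maps $G^\circ$ and $N^\circ$ are $C$-Lipschitz, have norm $O(1)$, and have rows of norm $O(\eta)$. Their entries lie in $[-\frac12,\frac12]$, where the derivatives of $\chi(z)$ and $\arcsin z-z$ are $O(|z|)$. Hence $H$ and $K$ are negligible. So is $B$, since
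\[
|\dot B_i|\le C\eta\big(|\dot G_i|+|\dot n_i|\big)+\sum_{j\ne i}G_{ij}^2|\dot r_j|,\qquad \sum_{i\ne j}G_{ij}^4\le C\eta^2 .
\]
Finally $T_i$ is a $C\eta$-Lipschitz function of $X_i$. Thus $\Psi\equiv\Phi-2\diag X$, which gives (1). Since $2\Psi$ is the gradient of $\frac\pi2\|\phi_W\|_2^2-M_0^2$, integration along the segment from $0$ to $X$ gives (2).

The left side of (3) is now $\cH_U(Y)-2\|\diag Y\|^2+O(\eta\|Y\|^2)$. For any diagonal $D'$ we have $\|D'X\|,\|XD'\|\le\eta\|D'\|$. So the associated bilinear form satisfies $\cH_U(D',Y')=(2+\mu)\ip{D'}{Y'}+O(\eta\|D'\|\|Y'\|)$ for all $Y'$. Expanding $\cH_U(Y^\circ+\diag Y)$ gives (3).
\end{proof}

\section{The limiting problem}\label{sec:limit}

For large $k$, the term $|\ell|^2=k|U^T\hs-v|^2$ in \eqref{eq:split} acts as a constraint. We therefore study $E$ subject to $U^T\hs=v$. The matrices with $X=PXP$ that satisfy the constraint are
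\[
U(a,b)=\hs v^T+\hs'y^T+Q,\qquad y=av'+bv .
\]
We call them \emph{planar}. For these, $U^TU-I=yy^T-v'v'^T$ and $\|X\|^2=4t+|y-\hs'|^2$. It follows that $E(U(a,b))=E_t(a,b)$.

\subsection{Planar critical points}
Put $\nu=a^2+b^2+\mu-1$, and note that $\nu>-\frac12$.

\begin{lemma}\label{lem:curve}
The triples $(t,a,b)$ with $\nabla E_t(a,b)=0$ form a compact arc, on which $a^2+b^2\le1$ and $\nu>-\frac1{10}$. For some $\tau\in(0,\frac1{10})$, the arc consists of the branches II, S, I of the introduction and two degenerate points, at $t=\frac12\pm\tau$.
\end{lemma}

\begin{proof}
The critical point equations are $\nu a=\mu(1-2t)$ and $(\nu+1)b=2\mu\sqrt{t(1-t)}$. Equivalently,
\[
\nu^2a^2+(\nu+1)^2b^2=\mu^2,\qquad b\ge0,\qquad t=\tfrac12(1-\nu a/\mu).
\]
Combining the first of these with $a^2+b^2=\nu+1-\mu$ gives
\[
a^2=\cA(\nu):=\frac{(\nu+1)^2(\nu+1-\mu)-\mu^2}{2\nu+1},\qquad b^2=\frac{\mu^2-\nu^2(\nu+1-\mu)}{2\nu+1}.
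\]
The numerator of $\cA$ increases for $\nu\ge\mu-1$ and has a zero $\nu_0\in(-\frac1{10},0)$. So both expressions are non-negative exactly when $\nu\in[\nu_0,\mu]$. On this interval $a^2+b^2\le1$ and
\[
(2\nu+1)\cA'=(\nu+1)^2+2\nu a^2+2(\nu+1)b^2>0 .
\]
As $\cA(\mu)=1$, the solutions are parametrized by $a\in[-1,1]$. We have $t(1)=0$, $t(-a)=1-t(a)$ and
\[
\frac{dt}{da}=-\frac{\cJ}{2\mu\cA'},\qquad \cJ=\nu\cA'+2\cA .
\]
Clearly $\cJ(\nu_0)<0$, and $\cJ>0$ on $[0,\mu]$. On $[\nu_0,0]$ we have $\cA''=1+(1-2\mu-8\mu^2)(2\nu+1)^{-3}<0$, so $\cJ'=3\cA'+\nu\cA''>0$. Hence $\cJ$ has a single zero $\nu_*$. Put $a_*=\sqrt{\cA(\nu_*)}$ and $\tau=-a_*\nu_*/(2\mu)$. The ranges $a>a_*$, $|a|<a_*$ and $a<-a_*$ give branches II, S and I.

Half the Hessian of $E_t$ is $\nu\dot a^2+(\nu+1)\dot b^2+2(a\dot a+b\dot b)^2$. It is positive in the direction of $b$, and its determinant is $(2\nu+1)\cJ/(\nu+1)$. This gives the stated indices.
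\end{proof}

\subsection{Directions transverse to the planar matrices}

\begin{lemma}\label{lem:hess}
Let $U_*=U(a,b)$, where $a^2+b^2\le1$ and $\nu\ge-\frac1{10}$. The space $\{Y\mid Y^Ts=0\}$ is the sum of its subspaces $\{Y=PYP\}$ and $\{PYP=0\}$, which are orthogonal for both $\ip\cdot\cdot$ and $\cH_{U_*}$. On the first, $\cH_{U_*}$ is half the Hessian of $E_t$. On the second, $\cH_{U_*}(Y)\ge(\mu-\frac12)\|Y\|^2$.
\end{lemma}

\begin{proof}
Write $Y=PYP+\hs'q^T+Z+Y_0$, with $q=Qq$, $Z=QZP$ and $Y_0=QY_0Q$. Substitution gives
\[
\cH_{U_*}(Y)-\cH_{U_*}(PYP)=|Zy+q|^2+|Zv|^2+\nu|q|^2+\mu\|Z\|^2+\tfrac12\|Y_0+Y_0^T\|^2+\mu\|Y_0\|^2 .
\]
Since $|y|\le1$, we have $|Zy+q|^2\ge\frac14|q|^2-\frac12\|Z\|^2$, and the lemma follows.
\end{proof}

We apply the lemma through the form
\[
\cQ(Y)=\tfrac\pi2|Y^Ts|^2+\cH_{U_*}(Y^\circ)+\mu\|\diag Y\|^2 .
\]
Suppose that $\cH_{U_*}\ge\|\cdot\|^2/C$ on a subspace $\cV$ of $\{Y^Ts=0\}$. The form $\cH_{U_*}$ is bounded, and $\|Y^\circ-\Pi Y^\circ\|\le(|Y^Ts|+\|Y\|)/\sqrt k$. So there is $C'$, depending only on $C$, such that for large $k$
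\begin{equation}\label{eq:coercive}
\cQ(Y)\ge\|Y\|^2/C'-C'\dist(\Pi Y^\circ,\cV)^2\qquad\text{for all }Y.
\end{equation}

\subsection{Approximate critical points are nearly planar}

\begin{lemma}\label{lem:rigid}
If $\|X\|\le C_0$, $U^T\hs=v$ and $\|\Pi\Phi(U)\|\le\eta$, then $\|X-PXP\|\le C\eta$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to a term of Frobenius norm $O(\eta)$. Put $V=\Pi U$, $S=VV^T$, $z=Vv$ and $w=\Pi v$. Then $Qw=0$ and $U=\hs v^T+V$. The hypothesis, and its product with $v$, read
\begin{equation}\label{eq:rigid}
(S+\mu-1)V\approx\mu\Pi-zv^T,\qquad (S+\mu)z\approx\mu w .
\end{equation}
Let $S_1=S+\mu-\frac12$ and $S_2=S^2+(2\mu-1)S+\mu^2$. Because $\mu>\frac12$, both are uniformly positive definite. Multiplying the first relation in \eqref{eq:rigid} by its transpose, and then using the second, we obtain
\begin{equation}\label{eq:rigid2}
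\begin{split}
S_2(S-\Pi)=S(S+\mu-1)^2-\mu^2\Pi&\approx zz^T-\mu(wz^T+zw^T)\\
&\approx-S_1zz^T-zz^TS_1 .
\end{split}
\end{equation}
The left side commutes with $S$, so $S_1[S,zz^T]+[S,zz^T]S_1\approx0$. Taking the inner product with $[S,zz^T]$ shows that $[S,zz^T]\approx0$. By \eqref{eq:rigid}, this says $wz^T\approx zw^T$, and so $wz^TQ\approx0$. Since $|z|\le|w|+O(\eta)$, also $zz^TQ\approx0$.

Multiplying the first line of \eqref{eq:rigid2} by $Q$ on the right now gives $SQ\approx Q$, and hence $QS\approx Q$. Multiplying \eqref{eq:rigid} by $Q$ on the left gives first $Qz\approx0$ and then $QU=QV\approx Q$. Finally $UQ=VQ\approx V(QV)^T=SQ\approx Q$. Thus $QX\approx0\approx XQ$.
\end{proof}

\section{Asymptotics in $k$, uniformly in $p$}\label{sec:series}

We restrict the gradient to the fixed point space of $\Gamma_p$ and use the analytic implicit function theorem, as in \cite{AF1}. Uniformity in $p$ comes from treating $t$, $1/k$ and the two angles $\theta_i$ as independent parameters.

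\subsection{The equations on the fixed point space}
Let $\al,\be,\ga$ range over $\{+,-\}$, and put $s_\pm=\pm1$ and $h=1/k$. For distinct $i,j$ with $s_i=s_\al$ and $s_j=s_\be$, write
\[
n_{ij}=h\xi_{\al\be},\qquad r_i=r_\al=1+hd_\al,\qquad \tfrac\pi2\ell_j=h\lambda_\be,\qquad M_0=h\zeta .
\]
This introduces nine unknowns $(\xi,\lambda,d,\zeta)$. Sums that omit $i$, or both $i$ and $j$, involve the weights $t^\al_\ga=t_\ga-h\delta_{\al\ga}$ and $t^{\al\be}_\ga=t^\al_\ga-h\delta_{\be\ga}$. Define
\[
\omega_\al=\sum_\ga t^\al_\ga\xi_{\al\ga}^2,\qquad c_\al=\sqrt{1-h\omega_\al},\qquad
g_{\al\be}=c_\al\xi_{\be\al}+c_\be\xi_{\al\be}+\sum_\ga t_\ga^{\al\be}\xi_{\al\ga}\xi_{\be\ga}.
\]
Then $n_{ii}=c_\al$, $G_{ij}=hg_{\al\be}$, and $\sigma_\al:=\sin\theta_i$ satisfies
\begin{equation}\label{eq:sigma}
\sigma_\al=\sqrt{h\omega_\al}.
\end{equation}
For small $\theta\ge0$ we have $\mu-\kappa(\cos\theta)=\sin^2\theta\,\psi(\sin\theta)$, where $\psi(\sigma)=\frac\pi4-\frac\sigma3+\cdots$ is analytic at $0$. Write $\tilde z=h^{-1}\arcsin(hz)$ and
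\[
A_\al=h\zeta-hd_\al-\sigma_\al-h^{-1}\sum_\ga t^\al_\ga\big(r_\ga\chi(hg_{\al\ga})-\chi(h\xi_{\al\ga})\big).
\]
The off-diagonal entries of \eqref{eq:grad}, the definition of $\ell$, the components \eqref{eq:radial} and the definition of $M_0$ give nine equations:
\begin{gather}
s_\al\lambda_\be+(A_\al+\tfrac\pi2r_\al)\xi_{\al\be}+r_\be c_\be\tilde g_{\al\be}+\sum_\ga t_\ga^{\al\be}r_\ga\tilde g_{\al\ga}\xi_{\ga\be}-\tilde\xi_{\al\be}=0,\label{eq:a}\\
s_\be r_\be c_\be+\sum_\ga t_\ga^\be s_\ga r_\ga\xi_{\ga\be}-1-\tfrac2\pi h\lambda_\be=0,\label{eq:b}\\
\begin{split}
\zeta+\mu d_\al+\omega_\al\psi(\sigma_\al)&+s_\al\Big(c_\al\lambda_\al+\sum_\ga t_\ga^\al\lambda_\ga\xi_{\al\ga}\Big)\\
&+h^{-2}\sum_\ga t_\ga^\al\big(r_\ga\kappa(hg_{\al\ga})-\kappa(h\xi_{\al\ga})\big)=0,
\end{split}\label{eq:c}\\
t_+d_++t_-d_--h\zeta=0.\label{eq:d}
\end{gather}
Since $n_{ii}\ne0$, a solution of \eqref{eq:sigma}--\eqref{eq:d} with $h=1/k$ and $t=p/k$ gives a critical point. This remains true if $p$ or $k-p$ is less than $2$: unknowns that correspond to no matrix entry have weight zero in the equations that do correspond to one.

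In the same variables, \eqref{eq:loss} becomes
\begin{equation}\label{eq:lossred}
\begin{split}
4\pi\F=h^2\zeta^2+\sum_\al t_\al\Big[&\tfrac2\pi h\lambda_\al^2+\mu hd_\al^2+2r_\al\omega_\al\psi(\sigma_\al)\\
&+h^{-2}r_\al\sum_\ga t_\ga^\al\big(r_\ga\kappa(hg_{\al\ga})-2\kappa(h\xi_{\al\ga})\big)\Big].
\end{split}
\end{equation}
With $\sigma=(\sigma_+,\sigma_-)$ regarded as a free parameter, the expressions in \eqref{eq:a}--\eqref{eq:lossred} are analytic in the unknowns and in $(t,h,\sigma)$ near $h=\sigma=0$.

\subsection{Proof of Theorem~\ref{thm:series}}

\emph{Step 1: the system at $h=\sigma=0$.} Let $\mathbf t$ be the diagonal matrix with entries $t_+,t_-$. In $2\times2$ matrix notation, \eqref{eq:a} and \eqref{eq:b} become
\begin{equation}\label{eq:lim}
s\lambda^T+\mu\xi+g(I+\mathbf t\xi)=0,\qquad \xi^T\mathbf ts=\one-s,\qquad\text{where } g=\xi+\xi^T+\xi\mathbf t\xi^T .
\end{equation}
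These do not involve $(d,\zeta)$, while \eqref{eq:c} and \eqref{eq:d} form an invertible linear system for $(d,\zeta)$. So the full Jacobian is invertible whenever that of \eqref{eq:lim} is.

Suppose $0<t<1$, and let $X=PXP$ have matrix $\mathbf t^{1/2}\xi\mathbf t^{1/2}$ in the basis $f_\pm$. Then \eqref{eq:lim} says that $\Phi(U)=-\hs(\mathbf t^{1/2}\lambda)^T$ and $U^T\hs=v$. This is the Lagrange system for the planar problem. Its solutions are the critical points of $E_t$, and its Jacobian is invertible at the non-degenerate ones.

At $t=0$ or $1$, the constraint determines one row of $\xi$. Adding the two rows of the first equation in \eqref{eq:lim} eliminates $\lambda$, and we find
\begin{align*}
t=0:&\quad \xi_{++}=0,\ \ \xi_{+-}=2,\ \ \tfrac\pi2\xi_{-+}=-2,\ \ (\mu+2)\xi_{--}=-\xi_{-+}^2-3\xi_{-+}-6-2\mu;\\
t=1:&\quad \xi_{-+}=0,\ \ \xi_{--}=-2,\ \ \tfrac\pi2\xi_{+-}=2\mu,\ \ (\mu+2)\xi_{++}=\xi_{+-}-\xi_{+-}^2 .
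\end{align*}
These systems are triangular, so the Jacobian is again invertible. Their solutions continue to branches II and I respectively, because $E_t$ has only one critical point when $t$ is near $0$ or $1$.

The implicit function theorem now gives an analytic solution $(\xi,\lambda,d,\zeta)(t,h,\sigma)$ of \eqref{eq:a}--\eqref{eq:d} on a neighbourhood of $J\times\{0\}$.

\smallskip
\emph{Step 2: the angles.} When $t=0$, the equations with all indices equal to $+$, together with \eqref{eq:d}, involve only $\xi_{++},\lambda_+,d_+,\zeta$. They are solved by zero for all $h,\sigma$. If $0\in J$, local uniqueness therefore shows that these four functions are divisible by $t$. So in all cases $\omega_+=t\bar\omega_+$ with $\bar\omega_+$ analytic.

We claim that $\bar\omega_+$ and $\omega_-$ are positive at $h=\sigma=0$. For $t\in\{0,1\}$ this follows from the values above. For $0<t<1$ we must show that neither row of $X$, in the basis $f_\pm$, vanishes. If the first row vanishes, the constraint forces $U=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$, and $\Phi(U)$ has the column $(0,-2\mu)$. If the second row vanishes, then $U=\left[\begin{smallmatrix}1&q\\0&1\end{smallmatrix}\right]$ with $q>0$, and $\Phi(U)$ has the column $(q^2,q)$. Neither column is a multiple of $\hs=(\sqrt{t_+},-\sqrt{t_-})$, which proves the claim.

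Put $t=z^2$ and $h=\epsilon^2$. For $z,\epsilon\ge0$, equation \eqref{eq:sigma} is
\[
\sigma_+=\epsilon z\sqrt{\bar\omega_+(z^2,\epsilon^2,\sigma)},\qquad \sigma_-=\epsilon\sqrt{\omega_-(z^2,\epsilon^2,\sigma)} .
\]
This system is analytic, and its Jacobian in $\sigma$ is the identity at $\epsilon=0$. It has an analytic solution $\sigma(z,\epsilon)$ near $\sqrt J\times\{0\}$.

\smallskip
\emph{Step 3: the series.} The entries $s_\al r_\al c_\al$ and $hs_\al r_\al\xi_{\al\be}$ of $W$ are now analytic in $(z,\epsilon)$, and they differ from those of $V_p$ by $O(h)$. In particular the isotropy is no larger than $\Gamma_p$. If $0\in J$, the right side of \eqref{eq:lossred} vanishes at $t=0$ by Step 2. So $\F/t$ is also analytic in $(z,\epsilon)$. At $\epsilon=0$, \eqref{eq:lossred} equals
\[
\sum_{\al,\be}t_\al t_\be\big(\tfrac12g_{\al\be}^2+\mu\xi_{\al\be}^2\big)=E_t(a,b).
\]
All these functions extend holomorphically to a complex neighbourhood of the compact set $\sqrt J\times\{0\}$. Cauchy's estimates give the series and the bounds $C^{n+1}$.

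\smallskip
\emph{Step 4: the index.} Let $U_*$ be the planar matrix on the branch. Its entries are $\delta_{ij}+h\xi_{\al\be}(t,0,0)$, so $\|U-U_*\|=O(k^{-1/2})$. Lemma~\ref{lem:compare} applies with $\eta=O(k^{-1/2})$, and $M_0=O(1/k)$. By \eqref{eq:Psi},
\[
\nabla^2\G(Y,Y)=\cQ(Y)+\ip NY^2+O(k^{-1/2})\|Y\|^2 .
\]
On branches I and II, Lemma~\ref{lem:hess} allows us to take $\cV=\{Y^Ts=0\}$ in \eqref{eq:coercive}. So the Hessian is positive definite.

On branch S, let $Y_-$ be a unit eigenvector for the negative eigenvalue of $\cH_{U_*}$ on the first subspace of Lemma~\ref{lem:hess}. Take for $\cV$ the orthogonal complement of $Y_-$ in $\{Y^Ts=0\}$. Then \eqref{eq:coercive} shows that the Hessian is positive definite on the hyperplane $\ip{Y^\circ}{Y_-}=0$. On the other hand, $\ip N\Pi=k+O(1)$ and $\ip N{Y_-}=O(1)$. So
\[
Y=Y_--\frac{\ip N{Y_-}}{\ip N\Pi}\,\Pi
\]
satisfies $Y^Ts=0$, $\ip NY=0$ and $\|Y-Y_-\|+\|\diag Y\|=O(k^{-1/2})$. The Hessian is negative on this $Y$. It is therefore non-degenerate of index one. \qed

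\begin{rems}\label{rem:values}
(1) The solution at $t=0$ gives $\Lambda_0(0)=\frac12-\frac2{\pi^2}$. For fixed $p$, the substitution $z=\sqrt p\,\epsilon$ yields series in $1/\sqrt k$ with constant coefficients, and $\F(\mathfrak c)=(\frac12-\frac2{\pi^2})\frac pk+O_p(k^{-3/2})$. For fixed $k-p$, substitute $t=1-(k-p)\epsilon^2$. This confirms the expectation in \cite[\S 9]{AF1} that there are minima with series representations for all these isotropy groups.

(2) At $h=0$ the constraint \eqref{eq:b} does not involve $\sigma$, and $E$ is stationary subject to it. So only the term $-\sigma/3$ of $\psi$ contributes to $\Lambda_1$, and
\[
t\Lambda_1(\sqrt t)=-\frac1{6\pi}\big(t_+\omega_+^{3/2}+t_-\omega_-^{3/2}\big)\Big|_{h=\sigma=0}.
\]
The values $\Lambda_1(0)=-\frac{32}{3\pi^4}$ and $\Lambda_1(1)=-\frac4{3\pi}$ agree with those found for types II and A in \cite{A,AF3}. \rend
\end{rems}

\section{Classification of critical points}\label{sec:class}

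In this section $\delta$ is small, $k\ge\delta^{-2}$, and constants do not depend on $\delta$.

\subsection{A priori bounds}
The box $\cB_p$ has Frobenius radius $\delta\sqrt k$, so Lemma~\ref{lem:compare} does not apply on all of it. We first show that it applies at every critical point. The argument is a variant of one-point convexity, which Li \& Yuan~\cite{LY} used for a related model.

\begin{prop}\label{prop:apriori}
At a critical point in $\cB_p$,
\[
\|X\|\le C,\qquad|\ell|\le Ck^{-1/2},\qquad|M_0|\le C/k,\qquad\sum_i|r_i-1|\le C .
\]
Moreover, $\diag X$ and every column of $X$ have norm at most $C\sqrt\delta$.
\end{prop}

\begin{proof}
Let $\ga_i=\sum_{j\ne i}r_jG_{ij}^2$ and $\rho^2=M_0^2+\|M\|^2+\|N-I\|^2$. We have the identities
\begin{equation}\label{eq:M}
\begin{gathered}
\|M\|^2=\|R-I\|^2+\sum_ir_i\ga_i,\qquad n_i^TMn_i=r_i-1+\ga_i,\\
|X_i|^2=(r_i-1)^2+r_i|n_i-e_i|^2 .
\end{gathered}
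\end{equation}
In the box, $\theta_i$, $r_i-1$ and the off-diagonal entries of $G$ are $O(\delta)$. Hence
\[
\|T\|+\|H\|+\|K\|\le C\delta\rho,\qquad |B_i|\le\ga_i+\theta_i^2\le C\rho,\qquad\|N\|_\op^2\le C(1+\rho).
\]
Taking operator norms in \eqref{eq:Psi} at a critical point gives
\begin{equation}\label{eq:ell}
\sqrt k\,|\ell|\le C\rho\sqrt{1+\rho}.
\end{equation}

We test \eqref{eq:Psi} against the matrix $Z$ with rows $Z_i=X_i-(1-\cos\theta_i)n_i$. It satisfies $n_i\cdot Z_i=r_i-1$. Using \eqref{eq:M} and $N^TX=M+I-N^T$, we find
\begin{gather*}
\ip{M_0N}Z=M_0^2,\qquad \ip{(R-I)N}Z=\|R-I\|^2,\\
\ip{NM}Z=\|M\|^2-\ip M{N-I}+O(\delta\rho^2),\\
\ip XZ=\|R-I\|^2+\|N-I\|^2+O(\delta\rho^2).
\end{gather*}
The terms $BN$, $T$, $K$ and $HU$ contribute $O(\delta\rho^2)$. For $HU$ this follows from the bound $|U_j\cdot Z_i|\le C(|G_{ij}|+|n_{ji}|)$ for $j\ne i$. Since $\|R-I\|\le\|M\|$,
\begin{align*}
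\ip{M_0N+\Psi}Z&\ge M_0^2+\mu\|M\|^2-\|M\|\|N-I\|+\mu\|N-I\|^2-C\delta\rho^2\\
&\ge(\mu-\tfrac12-C\delta)\rho^2 .
\end{align*}
At a critical point the left side equals $-\frac\pi2\ell\cdot Z^Ts$. Now $Z^Ts=\ell+(\one-s)-N^Tq$, where $q_i=s_i(1-\cos\theta_i)$. We have $|\one-s|=2\sqrt p$ and $|q|\le C\delta\sqrt k\min(\rho,1)$. So \eqref{eq:ell} gives
\[
\rho^2\le C|\ell|\big(\sqrt k+\|N\|_\op|q|\big)\le C\rho\sqrt{1+\rho}+C\delta\rho^2 .
\]
For small $\delta$ this forces $\rho\le C$, which bounds $\|X\|$ and $|\ell|$.

The vanishing of \eqref{eq:radial} says that
\[
M_0+\mu(r_i-1)+\sum_{j\ne i}r_j\kappa(G_{ij})=O\big(|\ell\cdot n_i|+\theta_i^2\big).
\]
The sum on the left lies between $\ga_i/2$ and $\ga_i$. Each of $\sum_i\ga_i$, $\sum_i\theta_i^2$ and $\sum_i|\ell\cdot n_i|$ is $O(1)$. Summing over $i$ gives $(k+\mu)|M_0|\le C$. The same equation then gives $\sum_i|r_i-1|\le C$ and $\ga_i\le C\delta$. Hence $\|\diag X\|^2\le C\sum_i((r_i-1)^2+\theta_i^4)\le C\delta$. Finally $n_{ji}=G_{ij}-n_j\cdot(n_i-e_i)$, so $\sum_{j\ne i}n_{ji}^2\le C\ga_i+C\delta^2\le C\delta$.
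\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

\emph{Step 1: localization.} Let $V_pU\in\cB_p$ be critical. By Proposition~\ref{prop:apriori}, Lemma~\ref{lem:compare} applies with $\eta=C\sqrt\delta$. Since $\|M_0N\|\le Ck^{-1/2}$, equation \eqref{eq:Psi} gives $\|\Pi\Phi(U)\|\le C\sqrt\delta$. The matrix $U-\hs\ell^T/\sqrt k$ satisfies the constraint of Section~\ref{sec:limit} exactly and is within $C/k$ of $U$. By Lemma~\ref{lem:rigid}, $U$ is within $C\sqrt\delta$ of a planar matrix $U(a,b)$, with $(a,b)$ bounded and $|\nabla E_t(a,b)|\le C\sqrt\delta$.

By compactness, $(t,a,b)$ is at distance $o_\delta(1)$ from the arc of Lemma~\ref{lem:curve}. Here $o_\delta(1)$ tends to zero with $\delta$, uniformly in $k$ and $p$. So $\|U-U_*\|=o_\delta(1)$ for some planar $U_*$ to which Lemma~\ref{lem:hess} applies. If $t\notin[\frac14,\frac34]$, we may take for $U_*$ the matrix given by the unique critical point of $E_t$.

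\smallskip
\emph{Step 2: symmetry.} Let $V_pU'$ be a second critical point in $\cB_p$, and put $Y=U-U'$. We show that $Y=0$ in each of two cases:
\begin{enumerate}
\item[(i)] $t\notin[\frac14,\frac34]$;
\item[(ii)] $t\in[\frac14,\frac34]$, and $U'$ is the image of $U$ under an element of $\Gamma_p$.
\end{enumerate}
In both cases $U$ and $U'$ are close to the same $U_*$; in case (ii) this is because $\Gamma_p$ fixes $U_*$. Use primes for quantities attached to $U'$. Both $\ip NY$ and $\ip{N'}Y$ equal $M_0-M_0'+O(\|Y\|^2)$, so
\[
\ip{M_0N-M_0'N'}Y\ge-C\|Y\|^2/k .
\]
Integrating Lemma~\ref{lem:compare}(3) along the segment from $U'$ to $U$, we obtain
\[
0=\ip{\nabla\G(U)-\nabla\G(U')}Y\ge\cQ(Y)-o_\delta(1)\|Y\|^2 .
\]
In case (i), apply \eqref{eq:coercive} with $\cV=\{Y^Ts=0\}$. In case (ii), apply it with $\cV=\{Y^Ts=0,\ PYP=0\}$. In that case $PYP=0$, so
\[
\dist(\Pi Y^\circ,\cV)\le\|P(\diag Y)P\|\le2\|Y\|/\sqrt k .
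\]
In either case $Y=0$, once $\delta$ is a small enough absolute constant. So $\Gamma_p$ fixes every critical point in $\cB_p$. No point of $\cB_p$ has larger isotropy, and (1) follows.

\smallskip
\emph{Step 3: counting.} The points of Theorem~\ref{thm:series} lie in $\cB_p$ for large $k$. So case (i) proves (2) when $t\notin[\frac14,\frac34]$. If $t\in[\frac14,\frac34]$, then by (1) every critical point in $\cB_p$ solves \eqref{eq:sigma}--\eqref{eq:d}. Proposition~\ref{prop:apriori} bounds all nine unknowns, and so $\sigma=O(k^{-1/2})$. As $k\to\infty$, such solutions can accumulate only on solutions of the system with $h=\sigma=0$. If $t$ stays at distance at least $\varepsilon$ from $\frac12\pm\tau$, these lie on the three branches. Local uniqueness in the two applications of the implicit function theorem in Section~\ref{sec:series} completes the proof of (2).

\smallskip
\emph{Step 4: points of small loss.} Let $W\in M(k,k)$ be arbitrary, and now write $w_i=r_in_i$. Expanding $\kappa$ in \eqref{eq:loss} gives a sum of squared tensor norms (cf.~\cite{GLM}). In particular,
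\[
4\pi\F(W)\ge\tfrac12\|M\|^2+\tfrac1{24}\Big\|\sum_ir_in_i^{\otimes4}-\sum_je_j^{\otimes4}\Big\|^2 .
\]
Suppose $\F(W)\le F_0$. For each $j$, both $\sum_ir_in_{ij}^2$ and $\sum_ir_in_{ij}^4$ equal $1+O(\sqrt{F_0})$. So some $i=i(j)$ has $n_{ij}^2\ge1-C\sqrt{F_0}$. For small $F_0$ the map $j\mapsto i(j)$ is injective, and hence bijective. Also $|r_i-1|\le\|M\|$ by the first identity in \eqref{eq:M}. Thus, for small $F_0$, a $\Gamma$-translate of $W$ lies in some $\cB_p$.

If $W$ is critical, then Lemma~\ref{lem:compare}(2), Proposition~\ref{prop:apriori} and $\|X\|\ge|X^T\hs|\ge2\sqrt t-C/k$ give $4\pi\F(W)\ge4\mu t-C\sqrt\delta$. For small $\delta$ and $F_0$ this forces $t<\frac14$, so the translate is the branch II minimum. For $p=0$ its loss is zero, and for $p=1$ the loss is given by Remarks~\ref{rem:values}(1). For $p\ge2$ the loss is at least $(2\mu/\pi-o(1))/k$, and $2\mu/\pi>\frac12-\frac2{\pi^2}$. This proves (3). \qed

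\section{Over-parametrized students}\label{sec:over}

We now fix $m\ge1$, allow constants to depend on $m$, and put $c=2/\pi$. The idea of the proof is as follows. Restoring one reversed neuron lowers the loss by about $1/k$. An extra neuron of small norm lowers it by a multiple of $p/k$, and this gain is lost if the neuron grows large. For large $p$, the result is a barrier.

\subsection{Decomposition of the residual}
For $X\in M(k,k)$, let $L(X)=\sum_j\sgn(x_j)\,X_j\cdot x$. Direct computation gives
\begin{equation}\label{eq:cov}
\begin{gathered}
\E L(X)=\sqrt c\,\tr X,\\
\Cov(L(X),L(Y))=\ip XY+c\ip X{Y^T}-2c\ip{\diag X}{\diag Y}.
\end{gathered}
\end{equation}
So $\|L(X)\|_2$ is comparable to $\|X\|+|\tr X|$. The function $L(e_jz^T)$ is the derivative of $w\mapsto|w\cdot x|$ at $e_j$ in the direction $z$. By \eqref{eq:kernel}, for a unit vector $n=(n_l)$,
\begin{equation}\label{eq:Ln}
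\ip{L(X)}{|n\cdot x|}=c\sum_l\Big(\sqrt{1-n_l^2}\,X_{ll}+\arcsin(n_l)\,X_l\cdot n\Big).
\end{equation}
The fourth Hermite coefficient of $|z|$ is not zero. So for each $4$-tensor $\mathsf T$ there is a polynomial $h_{\mathsf T}$, orthogonal to all polynomials of degree at most $3$, with
\begin{equation}\label{eq:herm}
\ip{|w\cdot x|}{h_{\mathsf T}}=\mathsf T(w,w,w,w)/|w|^3,\qquad\|h_{\mathsf T}\|_2\le C\|\mathsf T\| .
\end{equation}

The \emph{axis} of $u\in\R^k$ is the least $j$ that maximizes $|u\cdot e_j|$. Replace $u$ by $-u$ if necessary, so that $u\cdot e_j\ge0$. The \emph{defect} of $u$ is the function
\[
\Omega_u=|u\cdot x|-L(e_ju^T)\ge0 .
\]
If $\theta$ is the angle between $u$ and $e_j$, then $\E\Omega_u=\sqrt c\,|u|(1-\cos\theta)$ and $\|\Omega_u\|_2^2=2c|u|^2(\theta-\sin\theta\cos\theta)$. Hence
\begin{equation}\label{eq:interp}
|u|\,(\E\Omega_u)^3\le C\|\Omega_u\|_2^4 .
\end{equation}
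The decomposition of a residual into a term $L(X)$ and non-negative defects is due to Zhou, Ge \& Jin~\cite{ZGJ}, who combined it with test functions to prove local convergence. We need versions of the estimates that are independent of $k$.

\begin{lemma}\label{lem:defect}
Let $\phi=L(X)+\sum_i\Omega_{u_i}$, where the sum is finite.
\begin{enumerate}
\item $|\ip{L(X)}{\Omega_u}|\le C\|L(X)\|_2\,\E\Omega_u$ for every $u$. Hence $\|L(X)\|_2\le\|\phi\|_2+C\sum_i\E\Omega_{u_i}$.
\item $\E\Omega_{u_i}\le C\|\phi\|_2$ for each $i$.
\item $|u_i|(\E\Omega_{u_i})^3\le C(\|\phi\|_2+\|L(X)\|_2)^4$ for each $i$.
\item If $\Omega$ is the sum of some of the $\Omega_{u_i}$, then $\|\phi-\Omega\|_2^2\le\|\phi\|_2^2+C\|L(X)\|_2\,\E\Omega$.
\item If $\|L(X)\|_2$ is small enough, then $\|\sum_{j=1}^k\Omega_{e_j+X_j}\|_2^2\le C\|L(X)\|_2^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $u=n$ be a unit vector with axis $j$. By \eqref{eq:cov} and \eqref{eq:Ln}, $c^{-1}\ip{L(X)}{\Omega_n}$ equals
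\[
(\sin\theta\,X_{jj}-\theta X_j\cdot n)+\sum_{l\ne j}\Big(\sqrt{1-n_l^2}-\cos\theta\Big)X_{ll}+\sum_{l\ne j}\big(\arcsin(n_l)X_l\cdot n-n_lX_{lj}\big).
\]
We have $|n-e_j|\le\theta$ and $\sum_{l\ne j}n_l^2\le\theta^2$, so each of the three terms is $O(\theta^2)(\|X\|+|\tr X|)$. For the second claim, take the inner product of $\phi$ with $L(X)$.

(2) Let $n=u_i/|u_i|$, $Y=(nn^T)^\circ$ and $\mathsf T=Y\otimes Y$. The function $(w^TYw)^2/|w|^3$ is non-negative and vanishes at every $e_l$, so its gradient vanishes there too. Hence $h_{\mathsf T}$ is orthogonal to the image of $L$ and has non-negative inner product with every defect. Since $n^TYn=\|Y\|^2$,
\[
|u_i|\,\|Y\|^4\le\ip\phi{h_{\mathsf T}}\le C\|\phi\|_2\|Y\|^2 .
\]
It remains to note that $\|Y\|^2=1-\sum_ln_l^4\ge\sin^2\theta$.

(3) Defects are non-negative, so $\|\Omega_{u_i}\|_2\le\|\phi-L(X)\|_2$. Now apply \eqref{eq:interp}.

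(4) By non-negativity again, $\|\phi\|_2^2\ge\|\phi-\Omega\|_2^2+2\ip{L(X)}\Omega$. Now apply (1).

(5) Let $\Omega=\sum_j\Omega_{e_j+X_j}$, so that $\phi_{I+X}=L(X)+\Omega$ and $\E\Omega\le C\|X\|^2$. Apply Lemma~\ref{lem:compare}(2) with $\eta=\|X\|$, noting that $M_0=\tr X+O(\|X\|^2)$. Comparison with \eqref{eq:cov} gives $\|L(X)+\Omega\|_2^2=\|L(X)\|_2^2+O(\|L(X)\|_2^3)$. By (1), the cross term is also $O(\|L(X)\|_2^3)$.
\end{proof}

\subsection{Every extra neuron lowers the loss}
For the rest of the section we work along an arbitrary sequence of pairs $(k,p)$ with $p\to\infty$ and $t\to0$, and we pass to subsequences freely. Note that $\one-s=2\sqrt p\,f_-$. Define
\[
\cD_m=\inf\Big\{\big\|L(X)+\sum_{i=1}^m\Omega_{u_i}\big\|_2^2\ \Big|\ X^T\hs=2f_-,\ u_1,\dots,u_m\in\R^k\Big\}.
\]
Taking $X=2\hs f_-^T$ shows that $\cD_m\le\cD_{m-1}\le\cD_0=O(1)$. An error $z$ in the constraint can be removed by subtracting $\hs z^T$ from $X$. This changes $L(X)$ by $O(|z|)$ in $L^2$.

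Call a sequence of functions \emph{$m$-admissible} if it has the form
\[
\phi=L(X)+\sum_{i=1}^m|u_i\cdot x|,\qquad\|L(X)\|_2+\sum_i|u_i|=O(1),\qquad|X^T\hs-2f_-|\to0 .
\]

\begin{lemma}\label{lem:adm}
Every $m$-admissible sequence satisfies $\|\phi\|_2^2\ge\cD_m-o(1)$. Along a subsequence, there is one with $\|\phi\|_2^2=\cD_m+o(1)$. The same holds with $m-1$ in place of $m$.
\end{lemma}

\begin{proof}
Exchanging $|u\cdot x|$ and $\Omega_u$ changes $X$ by $\pm e_ju^T$. For bounded $u$, this changes $X^T\hs$ by $O(k^{-1/2})$. The first claim follows.

For the second, choose $X$ and $u_i$ attaining $\cD_m$ to within $o(1)$. Then $\|L(X)\|_2=O(1)$ by Lemma~\ref{lem:defect}(1,2). Along a subsequence, each $|u_i|$ is bounded or tends to infinity. In the second case $\E\Omega_{u_i}\to0$ by Lemma~\ref{lem:defect}(3). By Lemma~\ref{lem:defect}(4), we may then replace $u_i$ by $0$ at a cost of $o(1)$. Now make the exchange above.
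\end{proof}

\begin{prop}\label{prop:gain}
$\liminf(\cD_{m-1}-\cD_m)>0$.
\end{prop}

\begin{proof}
Suppose not. Along a subsequence, there is an $(m-1)$-admissible $\phi=L(X)+\sum_i|u_i\cdot x|$ with $\|\phi\|_2^2=\cD_m+o(1)$. Adding one neuron, rescaling a $u_i$, or varying $X$ produces $m$-admissible sequences. By Lemma~\ref{lem:adm}, none of these operations can lower $\|\phi\|_2^2$ by a fixed amount along a subsequence. Hence
\begin{enumerate}
\item[(a)] $\inf_{|w|=1}\ip\phi{|w\cdot x|}\ge-o(1)$;
\item[(b)] $\ip\phi{|u_i\cdot x|}\to0$ for each $i$;
\item[(c)] $\ip\phi{L(Y)}\to0$ whenever $\|L(Y)\|_2=O(1)$ and $|Y^T\hs|\to0$.
\end{enumerate}

\emph{Step 1: the quadratic part of $\phi$ is asymptotically non-negative.} Since $\|L(I/k)-\sqrt c\|_2\to0$, (c) gives $\E\phi\to0$. Let $f$ be a bounded sequence of vectors and fix $\rho>0$. Average (a) over $w=\rho f+k^{-1/2}x'$, where $x'$ is a standard Gaussian vector. Since $|x|/\sqrt k\to1$ in $L^2$, the average of $|w\cdot x|$ differs by $o(1)$ in $L^2$ from
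\[
\E_{z\sim\mathcal N(0,1)}|\rho f\cdot x+z|=\sqrt c\,\big(1+\tfrac12\rho^2(f\cdot x)^2\big)+O\big(\rho^4(f\cdot x)^4\big).
\]
As $\rho$ is arbitrary, it follows that
\begin{equation}\label{eq:psd}
\ip\phi{(f\cdot x)^2}\ge-o(1).
\end{equation}

\emph{Step 2: reduction to the plane.} Omit any $u_i$ that vanish, and put
\[
\bar X=PXP,\qquad S=\frac{\sqrt c}2\sum_i\frac{Pu_iu_i^TP}{|u_i|},\qquad\bar\phi=L(\bar X)+x^TSx .
\]
For matrices $Y,Z$ and a unit vector $n$, direct computation and \eqref{eq:Ln} give
\begin{align*}
\Cov(L(Z),x^TYx)&=\sqrt c\,\big(\ip Z{Y+Y^T}-\ip{\diag Z}{\diag Y}\big),\\
\Cov(|n\cdot x|,x^TYx)&=\sqrt c\,n^TYn,\qquad\Cov(x^TSx,x^TYx)=2\ip SY,\\
\Cov(|n\cdot x|,L(Y))&=c\,n^TYn+O(\max\nolimits_l|Y_l|).
\end{align*}
If $Y=PYP$ is bounded, then its rows and its diagonal have norm $O(p^{-1/2})$. By these formulas and \eqref{eq:cov}, both $L(X-\bar X)$ and $\sum_i|u_i\cdot x|-x^TSx$ then have covariance $o(1)$ with $L(Y)$ and with $x^TYx$. In particular, $\Cov(\phi-\bar\phi,\bar\phi)\to0$.

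On the other hand, (b), (c) and \eqref{eq:psd} give in turn
\[
\|\phi\|_2^2=\ip\phi{L(X)}+o(1)=\ip\phi{L(\bar X)}+o(1)\le\ip\phi{\bar\phi}+o(1).
\]
Since $\E\phi\to0$, this says that $\Cov(\phi-\bar\phi,\phi)\le o(1)$. Therefore $\Var(\phi-\bar\phi)\to0$.

\smallskip
\emph{Step 3: the contradiction.} Take $\mathsf T=f^{\otimes4}$ in \eqref{eq:herm}, with $f=f_\pm$. For bounded $Z$,
\[
\ip{L(Z)}{h_{\mathsf T}}=\sum_l\big(4f_l^3\,Z_l\cdot f-3f_l^4Z_{ll}\big)\to0 .
\]
Pairing $\phi-\bar\phi$ with $h_{\mathsf T}$ therefore gives $\sum_i(u_i\cdot f_\pm)^4/|u_i|^3\to0$. The $u_i$ are bounded, so $\|S\|\to0$ and $\Var(\phi-L(\bar X))\to0$.

Write $\bar X_{\al\be}=f_\al^T\bar Xf_\be$. Since $|\hs-f_+|\to0$, the constraint gives $\bar X_{++}\to0$ and $\bar X_{+-}\to2$. Applying (c) to $Y=f_-f_+^T$ gives $\bar X_{-+}+c\bar X_{+-}\to0$. So for $f=f_+-\rho f_-$,
\[
\ip\phi{(f\cdot x)^2}=2\sqrt c\,f^T\bar Xf+o(1)=-4\sqrt c\,(1-c)\rho+O(\rho^2)+o(1).
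\]
For small fixed $\rho>0$, this contradicts \eqref{eq:psd}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:over}}
The radius $\delta_m<\frac1{10}$ is fixed in Step 2, and depends only on $m$. It suffices to show that every sequence with $p\to\infty$ and $t\to0$ has a subsequence along which the minimum over the ball is at least $t/C$ and is less than the minimum over the sphere.

\smallskip
\emph{Step 1: a point inside the ball.} Take an $m$-admissible sequence with $\|\phi\|_2^2=\cD_m+o(1)$. After changing $X$ by $\hs z^T$ with $|z|\to0$, we may assume that $X^Ts+\sum_iu_i=2\sqrt k\,f_-$. Let $W$ have rows $s_j(e_j+\sqrt tX_j)$ for $j\le k$, followed by the rows $\sqrt t\,u_i$. Then $\ell=0$ and $\|W-V_p\|=O(\sqrt t)$. By Lemma~\ref{lem:defect}(5), $\|\phi_W-\sqrt t\,\phi\|_2=O(t^{3/4})$. So
\begin{equation}\label{eq:inside}
8\F(W)=t\,(\cD_m+o(1)).
\end{equation}

\emph{Step 2: points of the ball with $\F(W)=O(t)$.} Put $u_j=s_jw_j$ for $j\le k$; this vector has axis $j$. For $i>k$, let $j(i)$ be the axis of $w_i$, and choose $u_i=\pm w_i$ with $u_i\cdot e_{j(i)}\ge0$. Then
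\[
\phi_W=L(X)+\sum_{i=1}^{k+m}\Omega_{u_i},\qquad X=\sum_{j\le k}e_j(u_j-e_j)^T+\sum_{i>k}e_{j(i)}u_i^T,
\]
and $\|X\|\le C\delta_m$. Call $j\le k$ \emph{shared} if $j=j(i)$ for some $i>k$. If $j$ is not shared, then $\E\Omega_{u_j}\le C|X_j|^2$. There are at most $2m$ other defects, and Lemma~\ref{lem:defect}(2) applies to each. So Lemma~\ref{lem:defect}(1) gives $\|L(X)\|_2\le C\|\phi_W\|_2+C\|X\|^2$. We fix $\delta_m$ so small that the last term can be absorbed on the left. Then
\[
\|L(X)\|_2\le C\|\phi_W\|_2=O(\sqrt t).
\]
Moreover $X^Ts=\ell+\one-s+O(1)$ and $|\ell|=O(\sqrt t)$, so
\begin{equation}\label{eq:constr}
(X/\sqrt t)^T\hs=2f_-+O(p^{-1/2}).
\end{equation}
In particular $\|X\|\ge\sqrt t$ eventually, and so $\F(W)\ge t/C$. By \eqref{eq:inside}, this applies to the minimizers over the ball.

\smallskip
\emph{Step 3: points of the sphere.} Suppose in addition that $\|W-V_p\|=\delta_m$. Since $\|W-V_p\|\le\|X\|+2\sum_{i>k}|u_i|$ and $\|X\|\to0$, some $i_0>k$ has $|u_{i_0}|\ge\delta_m/(3m)$.

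Divide the decomposition of $\phi_W$ by $\sqrt t$. For $i=i_0$ and for shared $i$, we have $|u_i|/\sqrt t\to\infty$. By Lemma~\ref{lem:defect}(3), the corresponding rescaled defects have mean $o(1)$. The rescaled defects of the indices $j\le k$ that are not shared have total mean $O(\|X\|^2/\sqrt t)=o(1)$. By Lemma~\ref{lem:defect}(4), deleting all these defects increases $\|\phi_W\|_2^2/t$ by at most $o(1)$. Only $m-1$ defects remain, so \eqref{eq:constr} gives
\begin{equation}\label{eq:outside}
8\F(W)\ge\|\phi_W\|_2^2\ge t\,(\cD_{m-1}-o(1)).
\end{equation}
Together with \eqref{eq:inside} and Proposition~\ref{prop:gain}, this proves the strict inequality of the theorem.

A minimizer over the ball is therefore an interior point with positive loss, that is, a spurious minimum. Permuting the coordinates gives one for each choice of the $p$ reversed indices. Different choices are not related by a permutation of rows. \qed

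\begin{rem}
The proof of \eqref{eq:outside} also applies to any point of the ball with a zero row or with two parallel rows, since one of the $m$ extra defects can then be deleted or merged with another. So, for small $\varepsilon_m$, the minima of Theorem~\ref{thm:over} do not come from a narrower student by padding or splitting, and $\F$ is $C^2$ near them. \rend
\end{rem}

\section{Discussion}

\subsection{Symmetry and bifurcation}
Arjevani \& Field conjecture that the isotropy of every spurious minimum is conjugate to a subgroup of $\Delta S_k$, and they observe that the minima found by SGD are highly symmetric~\cite{AF1}. For large $k$, Theorem~\ref{thm:class} proves both statements below the level $F_0$, and it identifies the isotropy groups. The theorem also shows that the number of reversed neurons, which labels the families in \cite{HLS}, does not always determine the minimum. The families of types II and I belong to a single curve, which folds twice near $p/k=\frac12$.

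\subsection{Open questions}
We have not made $k_0$ or $\varepsilon_m$ explicit. We have not counted the critical points when $p/k$ is within $\varepsilon$ of a fold, and we do not know whether there are local minima outside the boxes; any such minimum has loss greater than $F_0$. Theorem~\ref{thm:over} shows that the number of extra neurons needed to remove all spurious minima, if there is such a number, tends to infinity with $k$. It is open how fast this number grows, and in particular whether $m=k$ suffices.

\end{document}
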